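# THE COST OF NEAR UNIFORMITY IN STOCHASTIC DISCRIMINATION: LEAST SQUARES IS THE LIMIT OF PARALLEL TRAINING

Claude

*Autonomous unpublished manuscript*

Stochastic discrimination (SD) averages weak classifiers that cover each class evenly, and one of its attractions is that it runs in parallel. Chen, Huang and Cheng [*The Annals of Statistics* **31** (2003) 1393–1412] relaxed Kleinberg's exact uniformity to *near uniformity*. This paper determines the cost of that relaxation when the good classifiers are hidden in a larger pool. Suppose the pool contains a family whose departure from uniformity is at most $\tau<1/2$ times its enrichment. A sequential algorithm then finds a weighted vote with no training errors, and least squares finds one with error rate at most $4\tau^2$ in polylogarithmic parallel time. We prove that the exponent 2 is optimal unless every polynomial-time computation can be carried out in polylogarithmic parallel time, which would imply EXP = PSPACE. Under the same assumption, least squares is the only $\ell_p$ regression that can be parallelized. For every other $p\in[1,\infty]$, and also for the Huber and quantile losses, the minimum cannot be approximated in parallel even within a factor $2^{(\log n)^{1-\eta}}$.

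*Key words and phrases.* Stochastic discrimination, uniformity forcing, parallel computation, P-completeness, robust regression.

**1. Introduction.** Stochastic discrimination [Kleinberg (1990, 1996)] builds a strong classifier from subsets of the feature space called weak classifiers. Each subset must be *enriched*, meaning that it captures different proportions of the two classes. The family must also be *uniform*, meaning that it covers points of the same class equally often. Chen, Huang and Cheng (2003) observed that exact uniformity is unrealistic and developed the theory under near uniformity. They also stressed a contrast with boosting: the components of SD are generated independently, so the method lends itself to parallel implementation.

A generator of weak classifiers need not produce a near uniform family. In practice its output is treated as a pool, and members are selected one after another so as to even out the coverage [Kleinberg (2000), Ho (2004)]. This step, called uniformity forcing, is as sequential as boosting. We ask whether it has to be. If a pool contains a near uniform family, how accurate a vote can be extracted from it in parallel?

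Let $\tau$ be the ratio of the family's departure from uniformity to its enrichment. When $\tau=0$, a perfect vote is found by solving linear equations, which can be done in parallel. When $\tau>0$, least squares gives error rate at most $4\tau^2$. Our main result is that no fast parallel algorithm can guarantee error rate $\tau^{2+\eta}$, for any $\eta>0$, unless all polynomial-time computations can be parallelized. The algorithm may read all the data, use quasi-polynomially many processors and choose weights of either sign. The result holds even when $\tau\le 2^{-(\log n)^{1-\eta}}$, where $n$ is the size of the training set.

Near uniformity says that the class indicator has small residuals in a linear model, so the result has a counterpart in regression. Modern algorithms for $\ell_p$ regression solve a polynomially long sequence of weighted least squares problems [Bubeck, Cohen, Lee and Li (2018), Adil, Kyng, Peng and Sachdeva (2019), Jambulapati, Liu and Sidford (2022)]. We show that, under the same assumption, no polylogarithmic number of such rounds gives even a crude approximation. This holds for every $p\ne2$, and for every convex loss that tends to infinity with a growth exponent different from 2.

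Earlier lower bounds are of two kinds. Those for parallel boosting count calls to an adversarial weak learner [Long and Servedio (2013), Karbasi and Larsen (2024), Lyu, Wu and Yang (2024), da Cunha, Høgsgaard and Larsen (2024)]. They do not constrain an algorithm that sees the whole pool. The others descend from the P-completeness of linear programming [Dobkin, Lipton and Reiss (1979), Serna (1991), Vitter and Lin (1992), Trevisan and Xhafa (1998)].

The closest of these is due to Kalai, Raz and Regev (2016), who prove hardness of approximating linear programs within $2^{(\log n)^{1-o(1)}}$, with the same kind of reduction as ours. Their unknowns are probabilities, and their factor refers to the objective at feasible points. Here there are no sign constraints, and the bound on every residual may be exceeded by a very large factor. To our knowledge, hardness of this kind was not known for any $p$.

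Our proof encodes a computation so that errors add from step to step instead of multiplying. That idea comes from Feige and Kilian (1997) and Kalai, Raz and Rothblum (2014). The encoding imitates the tree construction of pseudorandom functions [Goldreich, Goldwasser and Micali (1986)] in its matrix form [Lewko and Waters (2009)]. We alter it one position at a time, as in the puncturing arguments of Sahai and Waters (2014) and Koppula, Lewko and Waters (2015). No cryptographic assumption is used. The new point is that each alteration can be expressed by about $\delta^{-2}$ residuals of size at most $\delta$, which is exactly the proportion at which least squares stops being informative.

Section 2 defines the problem and analyzes the least squares rule. Section 3 encodes a computation in the residuals of a linear model. The lower bound for SD is proved in Section 4 and the one for regression in Section 5. Section 6 concludes.

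**2. Classification rules.** This section describes the rules and the algorithms under study. Logarithms are to base 2.

2.1. *Weak classifiers and near uniformity.* Let $\mathbf{TR}=\{TR_1,TR_2\}$ be a training sample of $n$ feature vectors, counted with multiplicity. Let $\mathbf M$ be a finite pool of weak classifiers. The *rating* $r(S,TR_i)$ is the proportion of $TR_i$ lying in $S$. The *enrichment* of a family is the minimum of $|r(S,TR_1)-r(S,TR_2)|$ over its members. We use the condition of Chen, Huang and Cheng (2003) with a constant tolerance.

NEAR UNIFORMITY ASSUMPTION. A family $\mathbf M^*$ satisfies NUA($\varepsilon$) if the following holds for every pair of ratings $(r_1,r_2)$ occurring in it, for $i=1,2$ and for every $q\in TR_i$. Among the members with ratings $(r_1,r_2)$, the proportion containing $q$ is within $\varepsilon$ of $r_i$.

We say that the pool has *defect at most* $\tau$ if some nonempty $\mathbf M^*\subseteq\mathbf M$ has enrichment $\beta>0$ and satisfies NUA($\tau\beta$). Defect zero corresponds to Kleinberg's uniformity.

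A *weighted vote* is given by a function
$$Y(q)=\alpha_0+\sum_{S\in\mathbf M}\alpha_S\mathbb 1_S(q)$$
with real coefficients. It assigns $q$ to class 1 if $Y(q)\ge1/2$ and to class 2 otherwise. Its *error rate* is the proportion of $\mathbf{TR}$ that it misclassifies. Every SD rule built from $\mathbf M$ is a weighted vote, as is every rule obtained by running AdaBoost over $\mathbf M$.

2.2. *Parallel algorithms.* A training algorithm receives the class labels, the table of values $\mathbb 1_S(q)$ and a rational $\tau$. It is not told $\mathbf M^*$.

Call an algorithm *fast parallel* if on inputs of length $\ell$ it is computed by uniform Boolean circuits of depth $(\log\ell)^{O(1)}$ and size $2^{(\log \ell)^{O(1)}}$. Equivalently, it uses work space $(\log\ell)^{O(1)}$, the output being write-only [Borodin (1977)]. Such algorithms are closed under composition. The decision problems they solve form the class polyL.

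Our lower bounds assume that $\mathrm P\not\subseteq\mathrm{polyL}$. This assumption implies $\mathrm P\neq\mathrm{NC}$. By padding, it follows from $\mathrm{EXP}\ne\mathrm{PSPACE}$.

2.3. *The least squares rule.* The following elementary bounds are the benchmark for the rest of the paper.

THEOREM 1. *Suppose that the pool has defect at most $\tau$.* (a) *A fast parallel algorithm finds a weighted vote with error rate at most $4\tau^2$.* (b) *If $\tau<1/2$, a polynomial-time algorithm finds a weighted vote with error rate zero.*

PROOF. Let $Y^*$ be the SD discriminant of $\mathbf M^*$, that is, the average over $S\in\mathbf M^*$ of
$$\frac{\mathbb 1_S(q)-r(S,TR_2)}{r(S,TR_1)-r(S,TR_2)}.$$
Let $I(q)$ equal 1 on $TR_1$ and 0 on $TR_2$. Averaging first over members with the same ratings gives $|Y^*-I|\le\tau$ on $\mathbf{TR}$, as in Theorem 1(a) of Chen, Huang and Cheng (2003).

Hence the weighted vote $Y$ that minimizes $\sum_q(Y(q)-I(q))^2$ has sum of squares at most $n\tau^2$. Each misclassified point contributes at least $1/4$. The normal equations form a consistent rational linear system, and such systems can be solved by circuits of polynomial size and polylogarithmic depth [Borodin, von zur Gathen and Hopcroft (1982), Mulmuley (1987)]. This proves (a). For (b), minimize $\max_q|Y(q)-I(q)|$ by linear programming. □

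Thus exact uniformity yields a perfect vote in parallel, although the vote may have negative weights and need not identify $\mathbf M^*$. We will show that under near uniformity the gap between (a) and (b) is unavoidable.

**3. Encoding a computation in residuals.** In this section we construct a linear model whose residuals can all be made small if a given computation outputs 0, and cannot if it outputs 1. Section 3.1 introduces random masks, Section 3.2 defines the residuals and Section 3.3 collects their properties.

3.1. *Programs and masks.* A *program of order* $m$ has $2^m$ cells, indexed by $\{0,1\}^m$. Each cell holds an element of $\mathbb F_2$, initially zero. The program executes at most $2^m$ gates in order. A gate names three distinct cells and applies to their contents the bijection
$$\pi(y_1,y_2,y_3)=(y_1,\ y_2,\ y_3+1+y_1y_2).$$
The output is the final content of a designated cell.

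A gate whose third cell is fresh writes there the NAND of the other two. Finding the output is therefore P-complete under logarithmic-space reductions, because the circuit value problem is [Ladner (1975)]. By adding unused cells we may assume that $m$ exceeds any given constant.

Regard the cells as the leaves of a binary tree of depth $m$. The children of a node $\nu$ are $\nu0$ and $\nu1$. Fix an integer $d\ge1$. A *position* is a pair $(\nu,k)$ with $\nu$ a node and $1\le k\le d$. Let $E$ be a set of positions, called *free*, that includes all positions of the root. A *seed* $\omega$ for $E$ consists of one bit for each free position, together with *key vectors*
$$v_{i,e,k}\in\mathbb F_2^d,\qquad 1\le i\le m,\quad e\in\{0,1\},\quad 1\le k\le d.$$

A seed assigns a label $g_\nu\in\mathbb F_2^d$ to each node, from the root downward. At a free position the label takes the bit supplied by the seed. If $(\nu e,k)$ is not free and $\nu e$ has depth $i$, then
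$$g_{\nu e,k}=\langle v_{i,e,k},g_\nu\rangle .$$
The *mask* $\chi_E(\omega)$ is the vector, indexed by cells, of the first coordinates of the leaf labels.

Now suppose that $E$ contains all positions of a node $\nu$ of depth $i-1$ but does not contain $(\nu e,k)$. Put $E'=E\cup\{(\nu e,k)\}$. Write a seed for $E$ as $(\zeta,g,v)$, where $g=g_\nu$, $v=v_{i,e,k}$ and $\zeta$ is the rest. A seed for $E'$ is then $(\zeta,g,v,c)$, where $c$ is the new free bit.

LEMMA 1. (a) $\chi_E(\zeta,g,v)=\chi_{E'}(\zeta,g,v,\langle g,v\rangle)$. (b) *For fixed $\zeta$, the mask $\chi_{E'}$ is an affine function of $(g,v,c)\in\mathbb F_2^{2d+1}$.*

PROOF. Part (a) is the definition of the label at $(\nu e,k)$.

For (b), note that every label at depth $i-1$ other than $g$ is determined by $\zeta$. At depth $i$, the only position that would pair $v$ with $g$ is $(\nu e,k)$, and it now holds $c$. Every other position at that depth holds a constant, the inner product of $g$ with a key vector contained in $\zeta$, or the inner product of $v$ with a label determined by $\zeta$. All of these are affine in $(g,v,c)$. Deeper labels are affine functions of the labels at depth $i$, with coefficients determined by $\zeta$. □

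3.2. *Stages and residuals.* Begin with only the root's positions free, and treat the gates in order, each as follows.

1. Free the positions of the nonroot nodes on the paths to the gate's three cells, one at a time and in order of increasing depth.
2. Apply the gate.
3. Remove those positions from the free set, one at a time and in reverse order.

After the last gate, free the path to the output cell in the same way.

This produces stages $j=0,\dots,T-1$, with free sets $E_j$ and cell contents $x^{(j)}$. The sets $E_j$ can be read off the program without running it. Lemma 1 applies to each change of the free set. We have $T\le(2^m+1)(6md+1)$, and every seed has at most
$$L=2md^2+(3m+1)d$$
bits.

Introduce a real unknown $w_j(\omega)$ for each stage $j\ge1$ and each seed $\omega$ for $E_j$. Put $w_0\equiv1$. For the analysis only, define
$$w_j^*(\omega)=(-1)^{\langle\chi_{E_j}(\omega),\,x^{(j)}\rangle},\qquad \Phi_j(w)=\mathbb E_\omega\, w_j(\omega)w_j^*(\omega),$$
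where all expectations are uniform averages. Since $x^{(0)}=0$, we have $w_0^*\equiv 1$ and $\Phi_0=1$.

We now attach residuals, which are affine functions of $w$, to each of $T$ steps. Within a step they are grouped into *blocks*, indexed by a part $\zeta$ of the seed.

3.2.1. *Changing the free set.* Suppose that the step from $j-1$ to $j$ frees a position. In the notation of Lemma 1, block $\zeta$ has one residual for each $y\in\mathbb F_2^{2d+1}$:
$$
\begin{aligned}
Z_{\zeta,y}(w)={}&\mathbb E_{g,v}\,w_{j-1}(\zeta,g,v)(-1)^{\langle y,(g,v,\langle g,v\rangle)\rangle}\\
&-\mathbb E_{g,v,c}\,w_j(\zeta,g,v,c)(-1)^{\langle y,(g,v,c)\rangle}.
\end{aligned}\tag{1}
$$
By Lemma 1(b), there are a sign $s_\zeta$ and a vector $y_\zeta$ such that
$$w_j^*(\zeta,g,v,c)=s_\zeta(-1)^{\langle y_\zeta,(g,v,c)\rangle}.$$
Since $x^{(j-1)}=x^{(j)}$, Lemma 1(a) shows that $w^*_{j-1}$ is given by the same formula with $c=\langle g,v\rangle$. Consequently, for every $w$,
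$$\mathbb E_\zeta\, s_\zeta Z_{\zeta,y_\zeta}(w)=\Phi_{j-1}(w)-\Phi_j(w).\tag{2}$$

Next evaluate (1) at $w^*$. Writing $y+y_\zeta=(z_1,z_2,z_3)$ with $z_3\in\mathbb F_2$, we get
$$s_\zeta Z_{\zeta,y}(w^*)=\mathbb E_{g,v}(-1)^{\langle z_1,g\rangle+\langle z_2,v\rangle+z_3\langle g,v\rangle}-\mathbb 1(y=y_\zeta).$$
If $z_3=0$, the two terms are equal. If $z_3=1$, the second term vanishes. The first is then $\pm2^{-d}$, because the average over $g$ is zero unless $v=z_1$. Hence, for all $\zeta$ and $y$,
$$|Z_{\zeta,y}(w^*)|\le2^{-d}.\tag{3}$$

For a step that removes a position from the free set, exchange $j-1$ and $j$ in (1) and change the sign. Then (2) and (3) hold again.

3.2.2. *Applying a gate.* Write the seed as $(\zeta,c)$, where $c\in\mathbb F_2^3$ consists of the first label coordinates of the gate's cells. These cells are leaves, so the mask equals $c$ on them and does not depend on $c$ elsewhere. For $y\in\mathbb F_2^3$, put
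$$Z_{\zeta,y}(w)=\mathbb E_c\,w_{j-1}(\zeta,c)(-1)^{\langle y,c\rangle}-\mathbb E_c\,w_j(\zeta,c)(-1)^{\langle\pi(y),c\rangle}.$$
Let $y^*$ be the contents of the three cells before the gate. The other cells do not change, so for a common sign $s_\zeta$,
$$w^*_{j-1}(\zeta,c)=s_\zeta(-1)^{\langle y^*,c\rangle},\qquad w^*_j(\zeta,c)=s_\zeta(-1)^{\langle\pi(y^*),c\rangle}.$$
Thus (2) holds with $y_\zeta=y^*$. Also, since $\pi$ is a bijection,
$$s_\zeta Z_{\zeta,y}(w^*)=\mathbb 1(y=y^*)-\mathbb 1(\pi(y)=\pi(y^*))=0.$$

3.2.3. *Reading the output.* Step $T$ involves only stage $T-1$. Write the seed as $(\zeta,c)$, where $c$ is the first label coordinate of the output cell. Block $\zeta$ has the single residual
$$Z_\zeta(w)=\mathbb E_c\,w_{T-1}(\zeta,c)(-1)^c.$$
If the output is 0, then $w_{T-1}^*$ does not depend on $c$, so $Z_\zeta(w^*)=0$. If the output is 1, then $w^*_{T-1}(\zeta,c)=s_\zeta(-1)^c$ for some sign $s_\zeta$, and for every $w$,
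$$\mathbb E_\zeta\,s_\zeta Z_\zeta(w)=\Phi_{T-1}(w).\tag{4}$$

3.3. *The linear model.* Both of our lower bounds rest on the next theorem.

THEOREM 2. *Fix a rational $\gamma\in(0,1)$. Given a program of sufficiently large order, a fast parallel algorithm computes a power of two $N\ge2^m$, a vector $b\in[-1,1]^N$, a matrix $D\in[-1,1]^{N\times N}$ and numbers $\delta,\theta,B$. The entries of $b$ and $D$ are multiples of $1/N$, the number $1/\delta$ is a power of two, and*
$$N^{-1}\le\delta\le2^{-(\log N)^{1-\gamma}},\qquad \delta^\gamma\le\theta\le1,\qquad \delta^{2+\gamma}N\le B\le\delta^2N.\tag{5}$$

(a) *If the output is* 0, *some $w^*\in\{-1,1\}^N$ satisfies $\|b+Dw^*\|_\infty\le\delta$.*

(b) *If the output is* 1, *some $\lambda\in\{-1,0,1\}^N$ with exactly $B$ nonzero entries satisfies $D^{\mathsf T}\lambda=0$ and $b^{\mathsf T}\lambda=\theta B$.*

PROOF. Put $K=\lceil2/\gamma\rceil$, $d=Km$ and $h=m^K$. For large $m$ we have $T\le4^m$.

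The number of blocks in a step is a power of two not exceeding $2^L$. Repeat them equally often so that each step has exactly $2^L$ blocks. Pad each block with zero residuals to length $2^{2d+1}$. Write the resulting vector of residuals as $b_1+D_1w$. It has $B_1=T2^L$ blocks and $N_1=2^{2d+1}B_1$ entries. Its coefficients lie in $[-1,1]$ and are multiples of $2^{-2d-1}$.

If the output is 0, Section 3.2 gives $\|b_1+D_1w^*\|_\infty\le2^{-d}$. If the output is 1, let $\lambda_1$ have in each block the single nonzero entry $s_\zeta$, placed at the residual that appears in (2) or (4). These identities telescope:
$$\lambda_1^{\mathsf T}(b_1+D_1w)=2^L\Phi_0=B_1/T\qquad\text{for every }w.$$
Hence $D_1^{\mathsf T}\lambda_1=0$ and $b_1^{\mathsf T}\lambda_1=B_1/T$.

Now form the $h$th Kronecker power of the matrix $[b_1\ D_1]$. Call its first column $b$ and the remaining columns $D$. Let $N$ be the least power of two with $N\ge N_1^h$, and pad with zero rows and columns. The Kronecker powers of $(1,w^*)$ and of $\lambda_1$ give (a) and (b), with
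$$\delta=2^{-dh},\qquad\theta=T^{-h},\qquad B=B_1^h.$$
The entries are multiples of $2^{-(2d+1)h}$, hence of $1/N$.

To check (5), note first that $\delta\ge1/N$ and $\theta\ge4^{-mh}\ge\delta^\gamma$. Next, $2^{-h-1}\delta^2\le B/N\le\delta^2$ and $2^{-h-1}\ge\delta^\gamma$. Finally, $\log N=O(m^{K+3})$ and $\log(1/\delta)=Km^{K+1}$, while $(K+3)(1-\gamma)<K+1$.

Row and column indices have $m^{O(1)}$ bits. The residuals are defined without reference to the contents $x^{(j)}$, and each coefficient can be computed from its indices and the list of gates in space $m^{O(1)}$. The construction is therefore fast parallel. □

In case (a) the root mean square residual is at most $\delta$. In case (b) the vector $\lambda$ forces it to be at least $\theta(B/N)^{1/2}$, which by (5) falls just short of $\delta$. So the bounds narrowly fail to separate the two cases in the quadratic norm, and any higher power separates them.

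**4. Performance of parallel SD.** This section turns Theorem 2 into a classification problem. Two things must be arranged without losing the exponent 2. A few very large residuals must cause many errors, and real coefficients must be replaced by memberships in weak classifiers.

We use the standard fact that the values of a uniformly random polynomial of degree less than $k$ over a finite field are uniform and $k$-wise independent.

4.1. *From residuals to errors.* Keep the notation of Theorem 2 and put $\kappa=\log N$. Let $G$ be the power of two in $[4/\theta,8/\theta)$, and set
$$\tau=G(\kappa+1)\delta.\tag{6}$$
The weights in the next proof are adapted from precision sampling [Andoni, Krauthgamer and Onak (2011)].

LEMMA 2. *A fast parallel algorithm computes a list $\mathcal F$ of $2N^6$ vectors in $\mathbb R^{2N}$ whose average is $N^{-1}(1,\dots,1)$. Their entries are multiples of $N^{-3}$ of absolute value at most $3G(\kappa+1)$, and the following hold.*

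(a) *If the output is* 0, *there is a set $A$ of $N$ coordinates such that $|\sum_{a\in A}f_a-1|\le\tau$ for all $f\in\mathcal F$.*

(b) *If the output is* 1, *then every $u\in\mathbb R^{2N}$ satisfies $\langle f,u\rangle\le0$ for at least a proportion $3B/(64N)$ of the list.*

PROOF. For $u\in\mathbb R^{2N}$, put
$$\sigma=N^{-1}\sum_au_a,\qquad w_a=u_a-u_{N+a}\quad(1\le a\le N),\qquad Z=\sigma b+Dw.$$
Use a random linear polynomial over $\mathbb F_N$ to obtain pairwise independent uniform row indices $i_1,\dots,i_N$. Use an independent random cubic to obtain 4-wise independent uniform signs $\xi_1,\dots,\xi_N$. There are $N^6$ outcomes.

Let $\mu_l=2^{-\lfloor\log l\rfloor}$, so that $\mu_l\ge1/l$ and $\sum_{l\le N}\mu_l\le\kappa+1$. Put
$$W=\sum_{l=1}^N\mu_l\xi_lZ_{i_l}.$$
For each outcome, place in $\mathcal F$ the coefficient vectors of the two linear forms $u\mapsto\sigma\pm GW$. The claims about the average and the entries follow at once.

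(a) Let $A=\{a:w^*_a=1\}\cup\{N+a:w_a^*=-1\}$, and let $u$ be its indicator. Then $\sigma=1$ and $w=w^*$, so $|GW|\le\tau$.

(b) If $\sigma\le0$, at least one form in every pair is nonpositive. Otherwise rescale so that $\sigma=1$. Then $\lambda^{\mathsf T}Z=\theta B$, and summing over the support of $\lambda$ gives
$$\sum_i\lfloor2|Z_i|/\theta\rfloor\ge2B-B=B.$$
Let $J$ count the indices $l$ with $|Z_{i_l}|\ge l\theta/2$. Then
$$\mathbb EJ=\frac1N\sum_i\min\{N,\lfloor2|Z_i|/\theta\rfloor\}\ge\frac BN.$$
Pairwise independence gives $\mathbb EJ^2\le\mathbb EJ+(\mathbb EJ)^2$. Therefore $P(J\ge1)\ge\mathbb EJ/(1+\mathbb EJ)\ge B/(2N)$.

Condition on row indices for which $J\ge1$. Over the signs, $V=\mathbb EW^2\ge\theta^2/4$ and $\mathbb EW^4\le3V^2$. The Paley–Zygmund inequality yields $P(W^2\ge V/4)\ge3/16$. On that event $G|W|\ge1$, so one of the two forms is nonpositive. Multiplying $B/(2N)$, $3/16$ and $1/2$ proves (b). □

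4.2. *From coefficients to weak classifiers.* We replace each real coefficient by many signs. The replacement must be accurate at every training point, and unequal weights on the signs must not help.

LEMMA 3. *Let $R\le Q$ be powers of two with $Q\ge2N$. Let $\phi\in[-1/2,1/2]^{2N}$ be such that each $R(1+\phi_a)/2$ is an integer. In space polylogarithmic in $Q$ one can compute a list of $Q^{16}$ arrays $z\in\{-1,1\}^{2N\times Q}$ with the following properties.*

(a) *The average of $z_{a,k}$ over the list is $\phi_a$.*

(b) *For every $z$ and $a$, $|Q^{-1}\sum_kz_{a,k}-\phi_a|\le4R/\sqrt Q$.*

(c) *For every real array $\alpha$, at least $1/12$ of the list satisfies $\langle\alpha,z\rangle\le\sum_{a,k}\alpha_{a,k}\phi_a$.*

PROOF. Regard $a$ and $k$ as elements of $\mathbb F_Q$, written in a basis over $\mathbb F_2$. Let $\psi_a:\mathbb F_Q\to\{-1,1\}$ equal 1 exactly when the first $\log R$ bits of its argument, read as an integer, are less than $R(1+\phi_a)/2$. Its mean is $\phi_a$. For each polynomial $P(a,k)$ of degree at most 3 in each variable, put
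$$z_{a,k}=\psi_a\big(k^5+P(a,k)\big).$$
Such a polynomial can take arbitrary values at any four points, since a product of three linear factors vanishes at three of them and not at the fourth. For random $P$, the $z_{a,k}$ are therefore 4-wise independent with means $\phi_a$. This proves (a).

The function $\psi_a-\phi_a$ is a combination of fewer than $R$ nontrivial additive characters, with coefficients of modulus at most 1. Weil's bound states that such a character, summed along a polynomial of degree $e$ prime to $Q$, has modulus at most $(e-1)\sqrt Q$ [Lidl and Niederreiter (1997), Theorem 5.38]. Taking $e=5$ proves (b).

For (c), put $U=\sum\alpha_{a,k}(z_{a,k}-\phi_a)$ and $V=\mathbb EU^2$. We may assume $V>0$. Since $|\phi_a|\le1/2$,
$$\mathbb E(z_{a,k}-\phi_a)^4\le\tfrac94(1-\phi_a^2)\le3(1-\phi_a^2)^2.$$
Hence $\mathbb EU^4\le3V^2$, and Hölder's inequality gives $\mathbb E|U|\ge\sqrt{V/3}$. As $U$ has mean zero,
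$$\tfrac12\sqrt{V/3}\le\mathbb E\max(-U,0)\le\sqrt{V\,P(U<0)}.$$
Thus $P(U<0)\ge1/12$. □

4.3. *The optimal exponent.* We can now prove the main result.

THEOREM 3. *Fix a rational $\eta\in(0,1)$. A fast parallel algorithm converts any program into a training set of size $n$, a pool $\mathbf M$ of at most $n$ rectangular regions and a number $\tau\le2^{-(\log n)^{1-\eta}}$. Every member of $\mathbf M$ has ratings $(1+\beta)/2$ and $(1-\beta)/2$, for a common $\beta\ge1/n$.*

(a) *If the output is* 0, *the pool has defect at most $\tau$.*

(b) *If the output is* 1, *every weighted vote has error rate greater than $\tau^{2+\eta}$.*

PROOF. Apply Theorem 2 with $\gamma=\eta/10$, and define $\tau$ by (6). Let $H$ be the least power of two with $H\ge6G(\kappa+1)$. Put
$$\beta=\frac1{NH},\qquad R=2HN^3,\qquad Q=\Big(\frac{4R}{\beta\delta}\Big)^2.$$
For each $f\in\mathcal F$, apply Lemma 3 with $\phi=f/H$. Let $TR_1$ consist of all the resulting arrays $z$, and let $TR_2$ consist of their negatives. The weak classifier $S_{a,k}$ is the half of the cube $[-1,1]^{2N\times Q}$ on which coordinate $(a,k)$ is nonnegative.

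By Lemmas 2 and 3(a), every coordinate has mean $\beta$ on $TR_1$ and $-\beta$ on $TR_2$. This gives the stated ratings. The size $n=4N^6Q^{16}$ is polynomial in $N$ and exceeds both $|\mathbf M|$ and $1/\beta$. By (5) and (6), for large $m$,
$$\delta\le\tau\le8(\kappa+1)\delta^{1-\gamma}\le\delta^{1-2\gamma}\le2^{-(\log n)^{1-\eta}}.\tag{7}$$

(a) Take $\mathbf M^*=\{S_{a,k}:a\in A\}$. By Lemmas 2(a) and 3(b), the corresponding coordinates of any $z\in TR_1$ have mean within $\beta(\tau+\delta)$ of $\beta$. The proportion of $\mathbf M^*$ containing $z$ is therefore within $\beta(\tau+\delta)/2\le\tau\beta$ of $(1+\beta)/2$. The statement for $TR_2$ follows by symmetry. All members have the same ratings, so NUA($\tau\beta$) holds.

(b) A weighted vote with coefficients $\alpha_{a,k}$ satisfies $Y(z)-Y(-z)=\langle\alpha,z\rangle$. Whenever this is nonpositive, $z$ or $-z$ is misclassified. Apply Lemma 2(b) with $u_a=\sum_k\alpha_{a,k}$, and then Lemma 3(c). For large $m$, the error rate is at least
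$$\frac12\cdot\frac{3B}{64N}\cdot\frac1{12}\ge\frac{\delta^{2+\gamma}}{512}>\delta^{2+2\gamma}.$$
Since $(1-2\gamma)(2+\eta)\ge2+2\gamma$, inequality (7) gives $\delta^{2+2\gamma}\ge\tau^{2+\eta}$. □

COROLLARY 1. *For each rational $\eta\in(0,1)$, the following are equivalent.*

(a) *Some fast parallel algorithm returns a weighted vote with error rate at most $\tau^{2+\eta}$ whenever the pool has defect at most $\tau<1/2$.*

(b) $\mathrm P\subseteq\mathrm{polyL}$.

PROOF. Assume (a). Run the algorithm on the instance of Theorem 3 and count the errors of its answer. It returns a vote with error rate at most $\tau^{2+\eta}$ exactly when the program outputs 0. A P-complete problem is thus in polyL. Conversely, under (b) each output bit of the algorithm in Theorem 1(b) can be computed in polylogarithmic space. □

4.4. *Test sets and other rules.* The obstruction also applies to test error. Take the population to be the uniform distribution on the sample of Theorem 3, from which training sets are easily drawn. Suppose a fast parallel learner returned, with probability at least $2/3$, a weighted vote with test error at most $\tau^{2+\eta}$ in case (a). Then every problem in P would have a randomized fast parallel algorithm.

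The obstruction does depend on the form of the SD rule. The proof of Theorem 1(a) works under any weighting of the training points. For $\tau\le1/4$, least squares therefore always has weighted error at most $1/4$, and $O(\log n)$ rounds of AdaBoost remove all training errors [Freund and Schapire (1997)]. The result is a vote of votes, not a weighted vote over $\mathbf M$.

**5. Regression.** This section applies Theorem 2 to estimation in linear models. For observations $(a_i,y_i)$, $1\le i\le n$, and a loss $\rho$, consider
$$\min_w\ \sum_{i=1}^n\rho\big(y_i-\langle a_i,w\rangle\big).\tag{8}$$

THEOREM 4. *Let $\rho:\mathbb R\to[0,\infty)$ be convex, with $\rho(0)=0$ and $\rho(x)\to\infty$ as $|x|\to\infty$. Suppose that one of the following holds for all large $|x|$:*

(i) *$\rho(x)\ge|x|^p$, for some $p>2$;*

(ii) *$\rho(x)\le|x|^p$, for some $p<2$.*

*If, for some $\eta\in(0,1)$, a fast parallel algorithm approximates the minimum* (8) *within a factor $2^{(\log n)^{1-\eta}}$, then $\mathrm P\subseteq\mathrm{polyL}$. The same holds for minimizing the largest absolute residual. It suffices that the algorithm work when the data are rationals of $O(\log n)$ bits and the design matrix has full column rank and condition number $n^{O(1)}$.*

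PROOF. Apply Theorem 2 with $\gamma<\eta$ small in terms of $p$. Below, $c$ and $C$ are positive constants that do not depend on the program.

(i) Use the $2N$ residuals $\big((b+Dw)/\delta,\ w\big)$. If the output is 0, they all lie in $[-1,1]$ at $w^*$, so the minimum is at most $CN$.

If the output is 1, then for every $w$ the $B$ residuals in the support of $\lambda$ have mean absolute value at least $\theta/\delta\ge\delta^{\gamma-1}$. Since $\rho(x)\ge|x|^p-C$, Jensen's inequality bounds the loss below by
$$B\big(\delta^{(\gamma-1)p}-C\big)\ge\tfrac12N\delta^{2+\gamma-(1-\gamma)p}.$$
The exponent is negative for small $\gamma$. For the largest absolute residual, the two bounds are 1 and $\delta^{\gamma-1}$.

(ii) Let $\Lambda$ be the least power of two with $\Lambda\ge\delta^{-1-3\gamma}$. With unknown $u\in\mathbb R^N$, use the $2N+1$ residuals
$$\mathcal R(u)=\big(u,\ \ D^{\mathsf T}u/\delta,\ \ (b^{\mathsf T}u-\Lambda\theta B)/\delta\big).$$
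If the output is 1, the choice $u=\Lambda\lambda$ has loss at most
$$B\Lambda^p\le4N\delta^{2-(1+3\gamma)p}.$$
The exponent is positive for small $\gamma$.

If the output is 0, then for every $u$,
$$\Lambda\theta B=u^{\mathsf T}(b+Dw^*)-\langle w^*,D^{\mathsf T}u\rangle-(b^{\mathsf T}u-\Lambda\theta B)\le\delta\|\mathcal R(u)\|_1.$$
By (5), $\|\mathcal R(u)\|_1\ge N\delta^{-\gamma}$. Since $\rho$ is convex and tends to infinity, $\rho(x)\ge c|x|-C$. The loss is therefore at least $N$ for large $m$.

In each case the bounds for the two outputs differ by a factor of at least $\delta^{-c}$. By (5), for large $m$ this exceeds the square of the permitted factor, so an approximation determines the output. Each design matrix contains an identity block and has polynomially bounded entries of $O(\log n)$ bits. Its singular values thus lie between 1 and $n^{O(1)}$. □

The following examples assume that $\mathrm P\not\subseteq\mathrm{polyL}$.

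EXAMPLE 1 (Power losses). For $1\le p\le\infty$, $\ell_p$ regression has a fast parallel constant-factor approximation if and only if $p=2$. The case $p=4$ shows that the difficulty does not come from a lack of smoothness, since the objective is a convex quartic polynomial with no constraints.

EXAMPLE 2 (Robust and quantile regression). Least absolute deviations, Huber's loss, the log-cosh loss and the check loss at any fixed quantile satisfy (ii). None of these regressions can be approximated in parallel within the factor of Theorem 4.

EXAMPLE 3 (Reweighted least squares). Consider a scheme that alternates weighted least squares fits with fast parallel updates of the weights, at polynomial precision. If it stops after $(\log n)^{O(1)}$ rounds, it is a fast parallel algorithm. No choice of weights or acceleration can make such a scheme achieve the factor of Theorem 4 on all inputs.

**6. Conclusion.** For sequential algorithms, a pool with defect below $1/2$ is as useful as an exactly uniform one, since both yield a vote with no training errors. For parallel algorithms the two differ. Provided $\mathrm P\not\subseteq\mathrm{polyL}$, the error rate of order $\tau^2$ attained by least squares has the best possible exponent. The same exponent singles out least squares among regression methods.

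These are worst-case results, and two questions remain open. Our reductions have quasi-polynomial size, and we do not know whether the assumption can be weakened to $\mathrm P\ne\mathrm{NC}$. Also, a perfect vote can be found in parallel when $\tau<1/(2\sqrt n)$ and cannot when $\tau=2^{-(\log n)^{1-\eta}}$. We do not know where between these values the change occurs.

## REFERENCES

ADIL, D., KYNG, R., PENG, R. and SACHDEVA, S. (2019). Iterative refinement for $\ell_p$-norm regression. In *Proc. 30th ACM–SIAM Symposium on Discrete Algorithms*.

ANDONI, A., KRAUTHGAMER, R. and ONAK, K. (2011). Streaming algorithms via precision sampling. In *Proc. 52nd IEEE Symposium on Foundations of Computer Science*.

BORODIN, A. (1977). On relating time and space to size and depth. *SIAM J. Comput.* **6** 733–744.

BORODIN, A., VON ZUR GATHEN, J. and HOPCROFT, J. (1982). Fast parallel matrix and GCD computations. *Inform. and Control* **52** 241–256.

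BUBECK, S., COHEN, M. B., LEE, Y. T. and LI, Y. (2018). An homotopy method for $\ell_p$ regression provably beyond self-concordance and in input-sparsity time. In *Proc. 50th ACM Symposium on Theory of Computing*.

CHEN, D., HUANG, P. and CHENG, X. (2003). A concrete statistical realization of Kleinberg's stochastic discrimination for pattern recognition. Part I. Two-class classification. *Ann. Statist.* **31** 1393–1412.

DA CUNHA, A., HØGSGAARD, M. M. and LARSEN, K. G. (2024). Optimal parallelization of boosting. arXiv:2408.16653.

DOBKIN, D., LIPTON, R. J. and REISS, S. (1979). Linear programming is log-space hard for P. *Inform. Process. Lett.* **8** 96–97.

FEIGE, U. and KILIAN, J. (1997). Making games short. In *Proc. 29th ACM Symposium on Theory of Computing*.

FREUND, Y. and SCHAPIRE, R. E. (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. System Sci.* **55** 119–139.

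GOLDREICH, O., GOLDWASSER, S. and MICALI, S. (1986). How to construct random functions. *J. ACM* **33** 792–807.

HO, T. K. (2004). A numerical example on the principles of stochastic discrimination. arXiv:cs/0402021.

JAMBULAPATI, A., LIU, Y. P. and SIDFORD, A. (2022). Improved iteration complexities for overconstrained $p$-norm regression. In *Proc. 54th ACM Symposium on Theory of Computing*.

KALAI, Y. T., RAZ, R. and REGEV, O. (2016). On the space complexity of linear programming with preprocessing. In *Proc. 7th Conference on Innovations in Theoretical Computer Science*.

KALAI, Y. T., RAZ, R. and ROTHBLUM, R. D. (2014). How to delegate computations: The power of no-signaling proofs. In *Proc. 46th ACM Symposium on Theory of Computing*.

KARBASI, A. and LARSEN, K. G. (2024). The impossibility of parallelizing boosting. In *Proc. 35th International Conference on Algorithmic Learning Theory*.

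KLEINBERG, E. M. (1990). Stochastic discrimination. *Ann. Math. Artif. Intell.* **1** 207–239.

KLEINBERG, E. M. (1996). An overtraining-resistant stochastic modeling method for pattern recognition. *Ann. Statist.* **24** 2319–2349.

KLEINBERG, E. M. (2000). On the algorithmic implementation of stochastic discrimination. *IEEE Trans. Pattern Anal. Mach. Intell.* **22** 473–490.

KOPPULA, V., LEWKO, A. B. and WATERS, B. (2015). Indistinguishability obfuscation for Turing machines with unbounded memory. In *Proc. 47th ACM Symposium on Theory of Computing*.

LADNER, R. E. (1975). The circuit value problem is log space complete for P. *SIGACT News* **7** 18–20.

LEWKO, A. B. and WATERS, B. (2009). Efficient pseudorandom functions from the decisional linear assumption and weaker variants. In *Proc. 16th ACM Conference on Computer and Communications Security*.

LIDL, R. and NIEDERREITER, H. (1997). *Finite Fields*, 2nd ed. Cambridge Univ. Press.

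LONG, P. M. and SERVEDIO, R. A. (2013). Algorithms and hardness results for parallel large margin learning. *J. Mach. Learn. Res.* **14** 3105–3128.

LYU, X., WU, H. and YANG, J. (2024). The cost of parallelizing boosting. arXiv:2402.15145.

MULMULEY, K. (1987). A fast parallel algorithm to compute the rank of a matrix over an arbitrary field. *Combinatorica* **7** 101–104.

SAHAI, A. and WATERS, B. (2014). How to use indistinguishability obfuscation: Deniable encryption, and more. In *Proc. 46th ACM Symposium on Theory of Computing*.

SERNA, M. (1991). Approximating linear programming is log-space complete for P. *Inform. Process. Lett.* **37** 233–236.

TREVISAN, L. and XHAFA, F. (1998). The parallel complexity of positive linear programming. *Parallel Process. Lett.* **8** 527–533.

VITTER, J. S. and LIN, J.-H. (1992). Learning in parallel. *Inform. and Comput.* **96** 179–202.
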